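# The Minimax Exponent for Estimating the Gaussian Noise Level of Images with Many Convex Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the noise variance $\sigma^2$ from an $n\times n$ image with independent Gaussian noise, when the true intensity is bounded and uniformly Lipschitz on each of $k$ unknown disjoint convex pieces. For fixed $k$, Li and Ghosal (2014) proved that an average of block variances is consistent. We show that, for all $1\le k\le n^2$ and $\sigma$ in a fixed compact interval, the minimax absolute error is $n^{-1}+(k/n^2)^{5/6}$ up to a factor $n^{o(1)}$. The upper bound is attained by an estimator that uses neither $k$ nor the Lipschitz constant. This estimator is asymptotically efficient when $k=o(n^{4/5}/\log n)$, and no estimator can be uniformly efficient if the exponent $4/5$ is increased. The lower bound uses a multiscale prior on thin strips that never cross. The estimator involves an exhaustive search, and no claim of computational efficiency is made.

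**Keywords:** variance estimation, piecewise Lipschitz image, minimax rate, multiscale prior

## 1 Introduction

A noisy two-dimensional image is an $n\times n$ array of observations scattered around an unknown intensity surface. Most smoothing procedures need the noise variance $\sigma^2$, which has to be estimated from the same array. Li and Ghosal (2014), in their Bayesian multiscale smoother, average the sample variances of $2\times2$ blocks for this purpose. Their Theorem 1 shows that the average is asymptotically unbiased and consistent if the surface is bounded and Lipschitz on each of a fixed number $k$ of convex pieces. The present paper strengthens that theorem by determining how accurately $\sigma^2$ can be estimated for every $k$.

The difficulty is that differences across an edge look like noise. Without edges, difference-based estimators are well understood; see Hall et al. (1991) and Munk et al. (2005). With $k$ pieces, the argument of Li and Ghosal gives an error of order $k/n$. Madrid Padilla (2024) bounded the error on any connected graph in terms of total variation, which here gives $k/n$ up to a logarithm. Comminges et al. (2021) found the minimax rate for a sparse mean vector. Applied to pixel differences of a piecewise constant image, their result improves $k/n$ by at most a logarithm. Cunen and Hjort (2026) study quantiles of differences in a sequence of length $N$, which tolerate $o(\sqrt N)$ jumps. Boundedness of the means alone permits consistency, but only at a logarithmic rate (Kotekal, 2024). None of these results gives the parametric rate $1/n$ when $k$ is a positive power of $n$, or any polynomial rate when $k\ge n$.

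We prove that the correct rate, up to a factor $n^{o(1)}$, is
$$\delta_{n,k}=\frac1n+\Big(\frac{k}{n^2}\Big)^{5/6}.$$
Almost $n^{4/5}$ unknown pieces therefore cost nothing, and we show that this holds even for the limiting variance. With $n$ pieces the error is still $n^{-5/6+o(1)}$.

The estimator combines two familiar ideas: minimizing residual sums of squares over linear models (see Baraud et al., 2009), and measuring noise in a homogeneous patch (see Liu et al., 2013). To cope with long thin pieces, we choose the patches and the differences inside them using results of computational geometry. The lower bound uses bumps with random signs (Ingster and Suslina, 2003) and moment matching (Wang et al., 2008). Its main new step is to hide many thin strips in the noise without letting them cross, since crossings would create additional pieces.

Section 2 defines the estimator and states the upper and lower bounds. Section 3 describes the prior behind the lower bound. The Appendix contains the proofs, followed by five supporting lemmas.

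## 2 Variance estimation for images with many pieces

Let $n=2^L$. At the pixels $z\in\{1/n,2/n,\dots,1\}^2$ we observe
$$X_z=g(z)+\sigma Z_z,$$
where the $Z_z$ are independent $N(0,1)$. Let $\mathcal G(k,A)$ be the class of functions $g$ with $|g|\le A$ for which $[0,1]^2$ is a disjoint union of at most $k$ convex sets, on each of which $g$ is $A$-Lipschitz. Nothing is assumed about the widths of the pieces or the sizes of the jumps. Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that may change between occurrences.

### 2.1 Residual variances

A *frame* is a collection of disjoint sets of pixels, called blocks. Let $W$ be their union, let $U\subset\mathbb R^W$ be the span of their indicators, and put $\nu=|W|-\dim U$. For a subspace $U\subset V\subsetneq\mathbb R^W$ with orthogonal projection $\Pi_V$, and for a finite family $\mathcal V$ of such subspaces, define
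$$T_V=\frac{\|X_W-\Pi_VX_W\|^2}{|W|-\dim V},\qquad T(\mathcal V)=\min_{V\in\mathcal V}T_V .$$
The estimator of Li and Ghosal is $T_U$ for the frame of $2\times2$ blocks.

We enlarge $U$ to absorb edges. Fix $s\ge1$ and an integer $r\ge1$, and partition the unit square into $r^2$ equal grid squares $G$. Consider any partition of $W$ into at most $s$ sets $E_i$, each the intersection of $W$ with a triangle. Let $\Gamma$ be the union of the blocks that lie in no single $E_i$, and let $V$ be spanned by $U$ and all indicators of sets $\Gamma\cap E_i\cap G$. The family $\mathcal V(s,r)$ consists of $U$ and all such $V$ with $\dim V-\dim U\le sr$. Half-planes cut out $O(n^4)$ sets of pixels, so
$$\log|\mathcal V(s,r)|\le Cs\log n. \tag{1}$$

### 2.2 Estimation of the variance

The *global frame* tiles the image by $\ell\times\ell$ blocks, where $\ell$ is the power of two in $(\frac12\log n,\log n]$. We use two families on this frame. The first is
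$$\mathcal V_0=\mathcal V\big(n^{4/5}/\log n,\ \lceil n^{2/5}\rceil\big).$$
For the second, choose at most $\log n$ convex sets, and adjoin to $U$ the coordinate vectors of all pixels whose block is contained in none of them. The family $\mathcal V_1$ consists of $U$ and all resulting spaces with $\dim V-\dim U\le n\log^3n$. It is needed only for Theorem 1(a), where intensities on the boundaries of the pieces are unrestricted.

A *window* of size $M$ consists of the first $M$ pixels, in lexicographic order, in an intersection of at most three closed half-planes. In each window with $M\ge\log n$, fix a frame of $\lfloor M/4\rfloor$ pairs such that
$$\text{each pair has length at most }C/\sqrt M,\quad\text{each half-plane splits at most }C\sqrt M\text{ pairs}. \tag{2}$$
Lemma 2(c) provides such a frame. For a window $\Omega$ of size $M$, use its frame to define
$$T_\Omega=T\big(\mathcal V(M^{2/5},\lceil M^{1/5}\rceil)\big),\qquad \gamma_M=\sqrt{\frac{\log n}{M}}+\frac{\log n}{M^{3/5}} .$$
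With a sufficiently large universal constant $C_*\ge1$, the estimator is
$$\widehat\sigma^2=\min\Big\{T(\mathcal V_0),\ T(\mathcal V_1),\ \min_{\Omega:\,C_*\gamma_{|\Omega|}\le1/4}\frac{T_\Omega}{1-2C_*\gamma_{|\Omega|}}\Big\}. \tag{3}$$
Each ratio in (3) is an upper confidence bound for $\sigma^2$ whatever the image, so one favorable window is enough.

### 2.3 Asymptotic properties

Let $\widetilde\sigma^2=n^{-2}\sum_z\{X_z-g(z)\}^2$ be the efficient estimator that would be available if $g$ were known.

**Theorem 1.** *The estimator (3) has the following properties.*

*(a) Fix $\sigma>0$ and a bounded $g$. Suppose that $[0,1]^2$ is a union of finitely many convex sets, possibly overlapping, and that $g$ is Lipschitz on the interior of each. Then $\widehat\sigma^2$ is asymptotically unbiased and*
$$\widehat\sigma^2=\widetilde\sigma^2+o_P(n^{-1}),\qquad n(\widehat\sigma^2-\sigma^2)\to_d N(0,2\sigma^4). \tag{4}$$

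*(b) Fix $\sigma,A>0$. If $k=o(n^{4/5}/\log n)$, then (4) holds uniformly over $\mathcal G(k,A)$.*

*(c) There are universal $c,C,n_0$ such that, for $n\ge n_0$, $k\le cn^2/\log n$, $g\in\mathcal G(k,A)$ and $\sigma>0$, with probability at least $1-n^{-2}$,*
$$|\widehat\sigma^2-\sigma^2|\le C(\sigma^2+A^2)\Big(\delta_{n,k}\sqrt{\log n}+\frac{k\log n}{n^2}\Big).$$

Part (a) is the setting of Li and Ghosal's theorem, with efficiency in place of consistency. A change of estimator is necessary for these conclusions. The block average has variance $8\sigma^4/(3n^2)$ even for a constant image. Its bias is $2A^2(k-1)/(3n)$ for $k\le n/2$ horizontal bands, alternately of intensity $0$ and $A$, whose edges bisect distinct rows of blocks.

Now fix $A>0$ and $0<\sigma_-<\sigma_+<\infty$, and define the minimax risk
$$R(n,k)=\inf_{\widehat v}\ \sup_{g\in\mathcal G(k,A),\ \sigma\in[\sigma_-,\sigma_+]}\mathrm E|\widehat v-\sigma^2| .$$

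**Theorem 2.** *For every $\varepsilon>0$ there are $c,C,n_0$, depending only on $\varepsilon,A,\sigma_-,\sigma_+$, such that for $n\ge n_0$ and all $1\le k\le n^2$,*
$$c\,n^{-\varepsilon}\,\delta_{n,k}\le R(n,k)\le C\,\delta_{n,k}\log n .$$
*In particular, for $0\le\kappa\le2$,*
$$R(n,\lfloor n^\kappa\rfloor)=n^{-\min\{1,\ 5(2-\kappa)/6\}+o(1)} .$$

The parametric rate is thus unattainable for $\kappa>4/5$, so the exponent in Theorem 1(b) is the best possible. We do not determine the subpolynomial factor in $R(n,k)$.

## 3 A multiscale prior for the lower bound

In this section and the corresponding proofs, lengths are measured in pixels: the domain is $[0,n]^2$ and the pixels are $\{1,\dots,n\}^2$. Fix an integer $J\ge2$, let $b$ be an integer with $n\le b^J\le n^2$, and put
$$w_j=nb^{-j},\qquad w=w_J\le1,\qquad m=nw\in[1,n].$$

### 3.1 Prior distributions

We use only slopes that are badly approximable by rationals. Lemma 4 gives a tree of *admissible* closed $b$-adic intervals with root $[0,1]$, in which every interval has at least $b/2$ admissible children. Each admissible interval $I$ contains a number $a=a(I)$ such that, for all $d,t>0$,
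$$\#\{u\in\mathbb Z^2:\ 0<|u_1|\le d,\ |u_2-au_1|\le t\}\le12b^2dt. \tag{5}$$

A *cell* of level $j$ is a convex set labelled by an admissible interval of length $b^{-j}$. The cell of level $0$ is the whole square, labelled $[0,1]$. To split a cell of level $j<J$ with label $I$, choose an admissible child $I'$ of $I$ uniformly at random, and intersect the cell with the slabs
$$iw_{j+1}\le y-a(I')x<(i+1)w_{j+1},\qquad i\in\mathbb Z .$$
The nonempty intersections are its children, and all receive the label $I'$. Different cells are split independently. Cells of level $J$ are called *strips*. Random slopes indexed by a tree also occur, for a different purpose, in the Kakeya-type sets of Bateman and Katz (2008).

On a cell of level $j$, the function $y-a(I')x$ varies by at most $2w_j$. Hence each cell has at most $3b$ children. By (5), a cell of level $j$ contains at most
$$N_j=15b^{2-j}n^2$$
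pixels. In particular $N_J=15b^2m$. Two pixels of one strip lie in different columns, because $w\le1$.

Set
$$r=m^{2/5},\qquad h=b^{-2}m^{-2/5},\qquad \rho=\tfrac12m^{-1/5},$$
and let $\psi(t)=\max\{0,\min(t,1-t)\}$. Independently on each strip, define
$$F(x,y)=h\,\eta\sum_{i\in\mathbb Z}\xi_i\,\psi(rx/n+\vartheta-i). \tag{6}$$
Here $\eta$ is Bernoulli$(\rho)$, the $\xi_i$ are uniform signs, $\vartheta$ is uniform on $[0,1]$, and all are independent. A strip is *active* if $\eta=1$. After rescaling to the unit square, $F$ is Lipschitz on each strip with constant $hr=b^{-2}$.

### 3.2 Marginal distributions

Whatever the partition, $F(z)$ has the same symmetric law at every pixel, with variance
$$\Delta=\frac{\rho h^2}{12}=\frac1{24\,b^4m}. \tag{7}$$
Let $p$ be the density of $F(z)+Z_z$, and let $Q$ be the law of an image with independent pixels of density $p$.

**Theorem 3.** *Let $\overline P$ be the law of $(F(z)+Z_z)_z$, averaged over the random partition and the variables in (6). For $n\ge n_0(J)$,*
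$$\chi^2(\overline P,Q)\le C_J\,b^{-2}.$$

The strips are therefore indistinguishable from additional independent noise of variance $\Delta$. They require about $\rho b^J\asymp n^2m^{-6/5}$ convex pieces. Equating this number to $k$ gives $1/m\asymp(k/n^2)^{5/6}$, which is the source of the exponent in Theorem 2.

## References

Baraud, Y., Giraud, C., and Huet, S. (2009). "Gaussian model selection with an unknown variance." *Annals of Statistics*, 37: 630–672.

Bateman, M. and Katz, N. H. (2008). "Kakeya sets in Cantor directions." *Mathematical Research Letters*, 15: 73–81.

Chazelle, B. and Welzl, E. (1989). "Quasi-optimal range searching in spaces of finite VC-dimension." *Discrete & Computational Geometry*, 4: 467–489.

Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A. B. (2021). "Adaptive robust estimation in sparse vector model." *Annals of Statistics*, 49: 1347–1377.

Cunen, C. and Hjort, N. L. (2026). "Variance estimators robust against jumps and fluctuations." arXiv:2611.41092.

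de Berg, M. and Schwarzkopf, O. (1995). "Cuttings and applications." *International Journal of Computational Geometry & Applications*, 5: 343–355.

Edelsbrunner, H., Robison, A., and Shen, X. (1990). "Covering convex sets with non-overlapping polygons." *Discrete Mathematics*, 81: 153–164.

Hall, P., Kay, J. W., and Titterington, D. M. (1991). "On estimation of noise variance in two-dimensional signal processing." *Advances in Applied Probability*, 23: 476–495.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kotekal, S. (2024). "Variance estimation in compound decision theory under boundedness." *Advances in Neural Information Processing Systems*, 37.

Laurent, B. and Massart, P. (2000). "Adaptive estimation of a quadratic functional by model selection." *Annals of Statistics*, 28: 1302–1338.

Li, M. and Ghosal, S. (2014). "Bayesian multiscale smoothing of Gaussian noised images." *Bayesian Analysis*, 9: 733–758.

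Liu, X., Tanaka, M., and Okutomi, M. (2013). "Single-image noise level estimation for blind denoising." *IEEE Transactions on Image Processing*, 22: 5226–5237.

Madrid Padilla, O. H. (2024). "Variance estimation in graphs with the fused lasso." *Journal of Machine Learning Research*, 25: 1–45.

Munk, A., Bissantz, N., Wagner, T., and Freitag, G. (2005). "On difference-based variance estimation in nonparametric regression when the covariate is high dimensional." *Journal of the Royal Statistical Society, Series B*, 67: 19–41.

Schmidt, W. M. (1966). "On badly approximable numbers and certain games." *Transactions of the American Mathematical Society*, 123: 178–199.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). "Effect of mean on variance function estimation in nonparametric regression." *Annals of Statistics*, 36: 646–664.

## Appendix

### Proof of Theorem 1

Constants in this proof are universal unless stated otherwise. We write $\operatorname{dist}(g,V)$ for the Euclidean distance from $(g(z))_{z\in W}$ to $V$.

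*Windows.* There are at most $n^C$ windows. For a window of size $M\ge\log n$, apply Lemma 1 with $D\le2M^{3/5}$ and $H=CM^{2/5}\log n$, as permitted by (1). Then $\sqrt{DH}+H\le CM\gamma_M$. By (15), the term $|\chi-\nu|$ in that lemma is also at most $CM\gamma_M$, outside an event whose probability is any prescribed negative power of $n$.

A union bound shows that, for a large enough $C_*$, with probability at least $1-n^{-2}/2$ all these windows satisfy
$$\sigma^2(1-C_*\gamma_M)\le T_\Omega\le\sigma^2(1+C_*\gamma_M)+\frac CM\min_V\operatorname{dist}^2(g,V). \tag{8}$$
The minimum is over the family defining $T_\Omega$. On this event every ratio in (3) is at least
$$\sigma^2(1+C_*\gamma_M)\ge\sigma^2\big(1+n^{-1}\sqrt{\log n}\big). \tag{9}$$

*The global frame.* For $\mathcal V_0$ we may take $D\le2n^{6/5}/\log n$ and $H=Cn^{4/5}$ in Lemma 1.

To count $\mathcal V_1$, note that the pixels in a convex set are determined by the vertices of their convex hull. In pixel units, a hull with $v\ge3$ vertices has $v$ distinct integer edge vectors of total length at most $4n$, so $v\le Cn^{2/3}$. Hence for $\mathcal V_1$ we may take $D=n\log^3n$ and $H=Cn^{2/3}\log^2n$.

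In both cases $\sqrt{DH}+H=o(n)$. Lemma 1 and (15) give, with probability at least $1-n^{-2}/2$,
$$T(\mathcal V_i)\ge\sigma^2\big(1-Cn^{-1}\sqrt{\log n}\big),\qquad i=0,1. \tag{10}$$
Moreover, $\chi-\nu=\|Z\|^2-n^2+O_P(n/\ell)$, and $\nu-D_V=n^2(1+o(1))$ uniformly in $V$. Therefore, uniformly in $g$,
$$\widetilde\sigma^2-o_P(n^{-1})\le T(\mathcal V_i)\le\widetilde\sigma^2+\frac C{n^2}\min_{V\in\mathcal V_i}\operatorname{dist}^2(g,V)+o_P(n^{-1}).$$
By (9), all ratios in (3) exceed $\widetilde\sigma^2$ with probability tending to one. Thus (4) follows once we find $V\in\mathcal V_0\cup\mathcal V_1$ with $\operatorname{dist}^2(g,V)=o(n)$.

*Part (a).* In the definition of $\mathcal V_1$, choose the interiors of the given convex sets. If a block lies in none of them, its convex hull meets the boundary of one of the sets. There are $O(n/\ell)$ such blocks, containing $O(n\ell)$ pixels, with constants depending on $g$. The resulting space belongs to $\mathcal V_1$ for large $n$.

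On every other block $g$ varies by $O(\ell/n)$. Hence $\operatorname{dist}^2(g,V)=O(\ell^2)$, and (4) holds. Finally, $0\le\widehat\sigma^2\le\|X\|^2/\nu$ for the global frame, and this bound is bounded in $L^2$. Uniform integrability gives asymptotic unbiasedness.

*Part (b).* Take the at most $Ck$ triangles of Lemma 2(a). Their boundaries meet the convex hulls of at most $Ckn/\ell$ blocks, so $|\Gamma|\le Ckn\ell$. Since $k=o(n^{4/5}/\log n)$, Lemma 3 applies and gives $V\in\mathcal V_0$ with
$$\operatorname{dist}^2(g,V)\le CA^2(\ell^2+kn^{1/5}\ell)=o(n).$$

*Part (c).* Put $M=\lfloor c_1\min\{n^2,(n^2/k)^{5/3}\}\rfloor$. If $c_1$ is small, Lemma 2(b) gives a window of size $M$ meeting at most
$$C(1+kM/n^2)\le C(1+c_1^{3/5}M^{2/5})\le c_0M^{2/5}$$
triangles. Here $c_0$ is the constant of Lemma 3, and we used that $M\to\infty$ uniformly in the stated range of $k$.

A pair lying in no single triangle is split by a half-plane bounding one of these triangles. So (2) gives $|\Gamma|\le CM^{9/10}$, and Lemma 3 yields
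$$\min_V\operatorname{dist}^2(g,V)\le CA^2(1+M^{9/10-2/5})\le CA^2\sqrt M .$$
Also
$$\gamma_M\le C\big(\delta_{n,k}\sqrt{\log n}+kn^{-2}\log n\big).$$
Hence $C_*\gamma_M\le1/4$ when $k\le cn^2/\log n$, $c$ is small and $n$ is large. This window therefore occurs in (3), and (8) gives $\widehat\sigma^2\le\sigma^2+C(\sigma^2+A^2)\gamma_M$. The bound in the other direction follows from (9) and (10). □

### Proof of Theorem 2

For the upper bound, project $\widehat\sigma^2$ onto $[\sigma_-^2,\sigma_+^2]$ and apply Theorem 1(c). If $k>cn^2/\log n$, then $\delta_{n,k}\log n$ is bounded away from zero and the bound is trivial.

For the lower bound, rescale intensities so that $\sigma_-=1$. When $g=0$, the laws with variances $1$ and $1+c/n$ have Kullback–Leibler divergence $O(c^2)$. Thus $R(n,k)\ge c/n$, and it remains to prove $R(n,k)\ge cn^{-\varepsilon}(k/n^2)^{5/6}$.

*Choice of parameters.* Fix $J\ge\max(2,8/\varepsilon)$. Put $m_0=C_0(n^2/k)^{5/6}$, with $C_0\ge1$ to be chosen depending on $J$. If $2^Jm_0>n$, the bound $c/n$ already suffices. Otherwise use the prior of Section 3 with $b=\lfloor(n^2/m_0)^{1/J}\rfloor$. Then $m_0\le m\le2^Jm_0\le n$ and $n^{1/J}\le b\le n^{2/J}$. By (7),
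$$\Delta\ge cn^{-\varepsilon}(k/n^2)^{5/6}. \tag{11}$$
Also $\Delta\to0$, so $1+\Delta\le\sigma_+^2$ for large $n$.

*Matching the law of one pixel.* Let $q=3J$, and let $\kappa_j$ be the cumulants of $F(z)$. The odd ones vanish, $\kappa_2=\Delta$, and $|\kappa_j|\le C_J\rho h^j$ for $j\le q$.

The matrix $(i^j)_{1\le i,j\le q}$ is invertible. So there is a signed measure $\pi$ on $\{1/b,\dots,q/b\}$ with
$$\int t\,d\pi=\int t^2d\pi=0,\qquad\int t^jd\pi=\kappa_j\quad(3\le j\le q).$$
Its total variation is at most $C_J\rho(bh)^4\le C_J\rho/m$.

Let $Y^+$ and $Y^-$ be compound Poisson variables whose Lévy measures are the positive and negative parts of $\pi$. Let $Z'$ be standard normal, with all variables independent. Then $F(z)+Y^-$ and $\sqrt\Delta Z'+Y^+$ have the same first $q$ cumulants, and hence the same first $q$ moments. Each of the four summands has absolute moment of order $q+1$ at most $C_Jb^{-q-1}\le C_Jn^{-3}$.

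Let $\phi$ be the standard normal density. The Taylor polynomial of degree $q$ of $t\mapsto\phi(\cdot-t)$ has $L^1$ remainder at most $C_J|t|^{q+1}$. Therefore the laws of
$$F(z)+Y^-+Z_z\qquad\text{and}\qquad Y^++\sqrt{1+\Delta}\,Z_z$$
are within $C_Jn^{-3}$ in total variation.

*Two priors.* Take independent copies $Y_z^\pm$ at all pixels. Under the first prior, $g(z)=F(z)+Y_z^-$ and $\sigma^2=1$. Under the second, $g(z)=Y_z^+$ and $\sigma^2=1+\Delta$.

Adding the independent array $(Y^-_z)$ cannot increase total variation distance. So Theorem 3 and the preceding paragraph show that the two marginal laws of the image are within $C_J(b^{-1}+n^{-1})=o(1)$ of each other.

*Counting pieces.* Work down the tree from the whole square. Suppose a cell has $t\ge1$ children that contain active strips. Replace it by these children and by the at most $t+1$ unions of consecutive remaining children. These unions are convex, and $F$ vanishes on them. The final partition has at most $1+2J\cdot\#\{\text{active strips}\}$ convex pieces.

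To insert a nonzero $Y_z^\pm$, take the piece containing $z$ and add this constant on its intersection with a small square around $z$. The rest of that piece splits into at most four convex sets.

Under either prior, the expected number of pieces beyond the first is thus at most
$$2J\rho(3b)^J+C_Jn^2\rho/m\le C_Jn^2m^{-6/5}\le C_JC_0^{-6/5}k .$$
Choose $C_0$ so that this is at most $k/20$. The Lipschitz constants and $\sup|F|$ are at most $b^{-2}$. By the moment bound above, $\max_z|Y_z^\pm|\le A/2$ with probability $1-O(n^{-1})$. Markov's inequality now shows that each prior gives probability at least $9/10$ to $\mathcal G(k,A)$ for large $n$.

*Conclusion.* Any estimator $\widehat v$ defines a test between the priors by comparison with $1+\Delta/2$. The two error probabilities sum to at least $1-o(1)$. Discarding images outside $\mathcal G(k,A)$ removes at most $1/5$ from this sum. Hence some permitted pair $(g,\sigma)$ has $\mathrm P(|\widehat v-\sigma^2|\ge\Delta/2)\ge1/3$. Thus $R(n,k)\ge\Delta/6$, and (11) completes the proof. □

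### Proof of Theorem 3

Constants here depend only on $J$. Norms are taken in $L^2(Q)$. We use the orthogonal Hoeffding decomposition $f=\sum_Sf^S$ over sets of pixels, in which $f^S$ depends only on the pixels in $S$ and has mean zero in each of them.

For a labelled cell $P$, let $L_P$ be the density, relative to $Q$, of the observations in $P$, averaged over all subsequent splits. Define
$$\zeta_j=\sup_{P\text{ of level }j}\ \sum_{S\ne\emptyset}2^{j|S|}\|L_P^S\|^2 .$$
Then $\zeta_0=\chi^2(\overline P,Q)$.

Given the final partition of $P$ into strips $B$, the density is $\prod_BL_B$, with components $\prod_BL_B^{S\cap B}$. By Lemma 5, this component vanishes if some strip contains exactly one point of $S$. Summing the bound in that lemma over the second pixel gives, for $z\in B$,
$$\sum_{T\subset B,\ T\ni z}2^{J|T|}\|L_B^T\|^2\le\beta:=Cb^2m\Delta^2. \tag{12}$$
By (7), $m^2\Delta^2\le b^{-8}$. Hence $\zeta_J\le N_J\beta\le Cb^{-4}$.

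Now fix a cell $P$ of level $j<J$ with label $I$, and put $a=a(I)$ and $d=wb^{j+1}$. Call two pixels *close* if their difference $u$ satisfies
$$0<|u_1|\le d,\qquad|u_2-au_1|\le2bw .$$
By (5), each pixel is close to at most $q_j=24b^{j+4}w^2$ others. Since $b^jw^2\le m$,
$$N_jq_j\le Cb^6m^2,\qquad q_j\beta\le Cb^{-2}. \tag{13}$$
Call a nonempty $S$ *crowded* if each of its points is close to another of its points. We treat the two kinds of sets separately.

*Sets that are not crowded.* Choose $z\in S$ that is close to no other point of $S$. Let $L_{P,I'}$ be the density conditional on the choice $I'$ at the first split.

If $L_{P,I'}^S\ne0$, then in some final partition $z$ shares a strip with another $z'\in S$. This strip has a slope $a'\in I'$, and $u=z-z'$ satisfies $u_1\ne0$ and $|u_2-a'u_1|<w$. If $|u_1|\le d$, then
$$|u_2-au_1|\le w+b^{-j}d\le2bw,$$
contrary to the choice of $z$. So $|u_1|>d$, and therefore $|u_2/u_1-a'|<b^{-j-1}$.

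For each $z'$ this leaves at most three possibilities for $I'$. Thus $L_{P,I'}^S\ne0$ with probability at most $6|S|/b$, and the Cauchy–Schwarz inequality gives
$$\|L_P^S\|^2\le\frac{6|S|}b\,\mathrm E_{I'}\|L_{P,I'}^S\|^2 .$$
Given $I'$, the density factorizes over at most $3b$ children. Using $|S|\le2^{|S|}$, these sets contribute to $\sum_S2^{j|S|}\|L_P^S\|^2$ at most
$$\frac6b\big\{(1+\zeta_{j+1})^{3b}-1\big\}. \tag{14}$$

*Crowded sets.* By Jensen's inequality, it suffices to bound their contribution for each fixed final partition. Call a set $T$ of at least two pixels in one strip $B$ a *cluster*, and give it weight $\omega(T)=2^{j|T|}\|L_B^T\|^2$. A set $S$ with nonzero contribution is a union of clusters from distinct strips, and contributes the product of their weights.

Call two clusters adjacent if a pixel of one is close to a pixel of the other. Consider the adjacency graph on the clusters of a crowded set. Each isolated cluster contains a close pair. The remaining clusters can be partitioned into stars with at least one leaf each, by taking a minimal edge cover. The total contribution is therefore at most
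$$\exp(\Sigma_1+\Sigma_2)-1,$$
where $\Sigma_1$ is the total weight of clusters containing a close pair, and $\Sigma_2$ is the sum, over stars, of the product of their cluster weights.

Lemma 5 and (13) give $\Sigma_1\le CN_jq_j\Delta^2\le Cb^{-2}$.

By (12), the clusters adjacent to $T$ have total weight at most $|T|q_j\beta$. Convexity gives $e^{tx}-1\le2x\,2^t$ for $t\ge0$ and $0\le x\le\log2$. Hence
$$\Sigma_2\le\sum_T\omega(T)\big(e^{|T|q_j\beta}-1\big)\le2q_j\beta\sum_T2^{|T|}\omega(T)\le2N_jq_j\beta^2\le Cb^{-6}.$$
The third inequality uses (12) and $j+1\le J$. Crowded sets thus contribute at most $Cb^{-2}$.

*Induction.* Together with (14), this gives
$$\zeta_j\le Cb^{-2}+\frac6b\big\{(1+\zeta_{j+1})^{3b}-1\big\}.$$
If $3b\zeta_{j+1}\le1$, the right side is at most $Cb^{-2}+36\zeta_{j+1}$. Since $J$ is fixed and $b\ge n^{1/J}\to\infty$, backward induction from $\zeta_J$ gives $\zeta_0\le C_Jb^{-2}$. □

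### Supporting lemmas

We use the following inequality of Laurent and Massart (2000): for $x>0$,
$$\mathrm P\big(|\chi^2_d-d|>2\sqrt{dx}+2x\big)\le2e^{-x}. \tag{15}$$

**Lemma 1.** *Fix a frame and a family $\mathcal V$ with $D_V:=\dim V-\dim U\le D\le\nu/2$ for all $V\in\mathcal V$. Put $\chi=\|(I-\Pi_U)Z_W\|^2\sim\chi^2_\nu$. Then*
$$T_V-\sigma^2=\frac{\sigma^2(\chi-\nu)+e_V}{\nu-D_V},$$
*where, for any $H>0$, with probability at least $1-4|\mathcal V|e^{-H}$, all $V\in\mathcal V$ satisfy*
$$-4\sigma^2(\sqrt{DH}+H)\le e_V\le2\operatorname{dist}^2(g,V)+4\sigma^2(\sqrt{DH}+H).$$

*Proof.* Put $\theta=(I-\Pi_V)g$ and $\chi_V=\|(\Pi_V-\Pi_U)Z_W\|^2\sim\chi^2_{D_V}$. Expanding the square gives the identity with
$$e_V=\|\theta\|^2+2\sigma\langle\theta,Z_W\rangle-\sigma^2(\chi_V-D_V).$$
With probability at least $1-2e^{-H}$, the middle term has absolute value at most $2\sigma\|\theta\|\sqrt{2H}\le\|\theta\|^2+2\sigma^2H$. Apply (15) to the last term and take a union bound. □

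The next lemma rests on three published results.

- **Covering** (Edelsbrunner et al., 1990). Any $k\ge3$ disjoint compact convex sets in the plane can be enclosed, one each, in convex polygons with disjoint interiors and at most $6k-9$ sides in total.
- **Cutting** (de Berg and Schwarzkopf, 1995). Given $t$ noncrossing segments and $1\le y\le t$, the plane can be subdivided into at most $C_1y$ triangles, possibly unbounded, such that the interior of each meets at most $t/y$ segments.
- **Spanning trees** (Chazelle and Welzl, 1989). Any $M$ points in the plane have a spanning tree such that each line avoiding the points crosses at most $C\sqrt M$ edges.

**Lemma 2.** *Let $g\in\mathcal G(k,A)$.*

*(a) There are at most $Ck$ disjoint closed triangles whose interiors cover the pixels, such that $g$ is $A$-Lipschitz on the pixels of each.*

*(b) For every $1\le M\le n^2/C_1$, some window of size $M$ meets at most $C(1+kM/n^2)$ of these triangles.*

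*(c) Any $M\ge4$ points of the unit square contain $\lfloor M/4\rfloor$ disjoint pairs satisfying (2).*

*Proof.* (a) The convex hulls of the pixel sets of different pieces are compact and disjoint. Apply the covering theorem to small closed neighborhoods of these hulls, adding distant dummy sets if there are fewer than three. Clip the polygons to $[-1,2]^2$. Triangulate each from a generic interior point, so that no pixel lies on a side. Then shrink the triangles slightly.

(b) Apply the cutting theorem to the $t\le Ck$ sides from (a), with $y=\min\{t,n^2/(C_1M)\}$. Some closed triangle $\tau$ of the cutting contains at least $M$ pixels, and so defines a window of size $M$. If a triangle from (a) has a pixel in $\tau$, then its interior meets the interior of $\tau$. It therefore either contains $\tau$ or has a side meeting the interior of $\tau$. There are at most $1+t/y\le C(1+kM/n^2)$ such triangles.

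(c) Traverse the spanning tree and skip repeated vertices. This gives a spanning path in which each half-plane splits at most $C\sqrt M$ edges. Integrating over horizontal and vertical lines bounds its length by $C\sqrt M$. Take $\lfloor M/2\rfloor$ alternate edges and keep the shortest $\lfloor M/4\rfloor$. Each retained edge has length at most $C/\sqrt M$. □

**Lemma 3.** *There is a universal $c_0>0$ with the following property. Let $g\in\mathcal G(k,A)$. Suppose a frame has blocks of diameter at most $d\le1/r$, and $W$ meets at most $c_0s$ triangles from Lemma 2(a). Let $\Gamma$ be the union of the blocks lying in no single triangle. Then some $V\in\mathcal V(s,r)$ satisfies*
$$\operatorname{dist}^2(g,V)\le A^2\big(|W|d^2+2|\Gamma|/r^2\big).$$

*Proof.* Let the $E_i$ be the nonempty intersections of $W$ with these triangles. A pixel of $\Gamma\cap E_i$ is within $1/r$ of the boundary of its triangle. Hence $\Gamma\cap E_i$ meets at most $Cr$ grid squares. The associated space has $\dim V-\dim U\le Cc_0sr\le sr$ if $c_0$ is small.

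Approximate $g$ by one of its values on each block outside $\Gamma$, and on each set $\Gamma\cap E_i\cap G$. The resulting vector lies in $V$. Its error is at most $Ad$ per pixel outside $\Gamma$, and at most $\sqrt2A/r$ per pixel in $\Gamma$. □

**Lemma 4.** *For $b\ge8$, there is a tree of admissible intervals with the properties stated in Section 3.1, including (5).*

*Proof.* We use the classical construction of badly approximable numbers by deletion of intervals; compare Schmidt (1966). Let $I$ be admissible of length $b^{-j}$. Distinct rationals with denominators $q$ satisfying $3q^2<b^j$ differ by more than $3b^{-j}$. So at most one of them is within $b^{-j}$ of $I$. Delete the children of $I$ at distance less than $b^{-j-1}$ from that rational. At most three are deleted, and the others are declared admissible.

Choose $a=a(I)\in I$ lying in admissible intervals of every generation. Given $q\ge1$, take the least $j$ with $3q^2<b^j$. For every integer $i$,
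$$|qa-i|\ge qb^{-j-1}\ge\frac1{3b^2q}.$$

Suppose first that $t<1/2$. The vectors counted in (5), together with the origin, have distinct first coordinates. The difference $v$ of any two satisfies $|v_2-av_1|\le2t$, so $|v_1|\ge1/(6b^2t)$. At most $6b^2dt$ of the vectors therefore have $u_1>0$, and (5) follows by symmetry. If $t\ge1/2$, the count is at most $2d(2t+1)\le8dt$. □

**Lemma 5.** *Let $B$ be a strip, and use the notation of the proof of Theorem 3. Then $L_B^{\{z\}}=0$ for every pixel $z\in B$. For $n\ge n_0(J)$ and distinct pixels $z,z'\in B$,*
$$\sum_{T\subset B,\ T\ni z,z'}2^{J|T|}\|L_B^T\|^2\le C_J\Delta^2 .$$

*Proof.* Put $\phi_s=\phi(\cdot-s)$ and $\lambda=2^J$. Expanding the product in the likelihood gives
$$L_B^T=\mathrm E_F\prod_{v\in T}\Big(\frac{\phi_{F(v)}}p(X_v)-1\Big).$$
This vanishes for a singleton, because $p=\mathrm E\phi_{F(v)}$.

Let $F'$ be an independent copy of (6) on $B$, with Bernoulli variable $\eta'$. Define
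$$K(s,t)=\int\frac{(\phi_s-p)(\phi_t-p)}p,\qquad K_v=K(F(v),F'(v)).$$
Then $\|L_B^T\|^2=\mathrm E\prod_{v\in T}K_v$, and the sum in the lemma equals
$$\lambda^2\,\mathrm E\Big[K_zK_{z'}\prod_{v\ne z,z'}(1+\lambda K_v)\Big]. \tag{16}$$

Split $\phi_s=o_s+e_s$ into its odd and even parts. Since $p$ is even, $K=K^o+K^e$, where
$$K^o(s,t)=\int\frac{o_so_t}p,\qquad K^e(s,t)=\int\frac{(e_s-p)(e_t-p)}p .$$
The function $K^o$ is odd in $s$. Direct integration gives
$$\int\frac{o_s^2}\phi=\sinh(s^2),\qquad\int\frac{(e_s-\phi)^2}\phi=\cosh(s^2)-1 .$$
We also have $p\ge(1-\rho)\phi\ge\phi/2$. Since $p=\mathrm Ee_{F(v)}$, Minkowski's inequality gives $\int(p-\phi)^2/\phi\le\Delta^2$. By Cauchy–Schwarz, for $|s|,|t|\le1$,
$$|K^o(s,t)|\le3|st|,\qquad|K^e(s,t)|\le2(s^2+\Delta)(t^2+\Delta).$$
Consequently
$$|K_v|\le5h^2(\eta+\rho)(\eta'+\rho). \tag{17}$$
For large $n$ we have $\lambda|K_v|\le1$, so the product in (16) lies between $0$ and $\exp(\lambda\sum_{v\ne z,z'}K_v)$.

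The even parts contribute at most $Ch^4N_J\le C$ to this sum. For the odd parts, condition on $\eta$, $\vartheta$ and all variables defining $F'$. Their sum then has the form $\sum_i\xi_ic_i$, with at most $r+2\le3r$ nonzero coefficients. By (5), one bump covers at most $1+12b^2m/r\le13b^2m/r$ pixels of $B$. Hence $|c_i|\le Ch^2b^2m/r$, and
$$\sum_ic_i^2\le Cb^4h^4m^2/r=Cb^{-4}.$$
Since $\cosh x\le e^{x^2/2}$, the conditional expectation of the exponential is at most $C_J$.

Finally, bound $|K_zK_{z'}|$ by (17), and use $\mathrm E(\eta+\rho)^2\le4\rho$. Then (16) is at most $C_Jh^4\rho^2$, which is a constant multiple of $\Delta^2$ by (7). □
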